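\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Hy}{\mathbf{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The Brownian approximation of Fr\'echet means\\ is not uniform under curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le showed that rescaled sample Fr\'echet means on a Riemannian manifold of bounded curvature converge, under suitable conditions, to a linear image of Brownian motion. This paper studies how far the curvature bounds control that convergence. We fix the law of $\exp_\mu^{-1}(X_1)$ to be any centred law on $\RR^d$, $d\geq2$, with finite nonsingular covariance, and let the manifold range over the Hadamard manifolds with sectional curvature within $\delta\in(0,1/2)$ of $-1$. The convergence is never uniform: along suitable manifolds tending to hyperbolic space, all limit points are non-Gaussian. For large samples, the worst error of Le's approximation, in a bounded Wasserstein distance, has exact order $\delta^2$ if the direction of $\exp^{-1}_\mu(X_1)$ has an absolutely continuous law, and exact order $\delta$ otherwise. The same absolute continuity is necessary and sufficient for a limit law to exist on every Gromov--Hausdorff limit of these manifolds.
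\end{abstract}

\section{Introduction}

When data lie on a curved space, the usual substitute for their average is the Fr\'echet mean. For a random variable $X$ on a metric space $(\M,\rho)$, this is a point $\mu$ minimising $x\mapsto\E[\rho(x,X)^2]$. The sample Fr\'echet mean $\mu_k$ of i.i.d.\ copies $X_1,\dots,X_k$ is defined in the same way from their empirical measure.

Central limit theorems for $\mu_k$ on smooth manifolds were proved in \cite{BP} and \cite{KL}, and the contribution of the cut locus was identified in \cite{HLW}. The functional version is due to Le \cite{Le}. She considered a complete Riemannian manifold with sectional curvature bounded above and below, and imposed moment conditions together with nondegeneracy and continuity conditions on the Hessian $H_{x,y}$ of $\frac12\rho(\cdot,y)^2$ at $x$. Then the processes
\begin{equation}\label{W}
W^n_t=\frac{[nt]}{\sqrt n}\exp_\mu^{-1}(\mu_{[nt]})
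\end{equation}
converge weakly to $A_\M^{-1}B$. Here $A_\M=\E[H_{\mu,X_1}]$, and $B$ is a Brownian motion with the covariance of $\exp_\mu^{-1}(X_1)$.

Curvature bounds are known to control the size of $\rho(\mu_n,\mu)$, even on nonsmooth spaces; cf.\ \cite{BS} and \cite{LPRS}. One might expect them to control its distribution too. The failures of Gaussian behaviour of which we are aware are caused by the cut locus or positive curvature, as in \cite{EH}, \cite{HH} and the example on the circle with no limit law in \cite{Na}, or by a singular tangent cone, as in \cite{MMT}. The failure of uniformity found in \cite{HEH} occurs near laws with several means. None of these causes is present on a Hadamard manifold, that is, a complete simply connected manifold of nonpositive curvature. On the other hand, the derivative of the curvature does appear, as a bias, in the small-variance expansion of \cite{Pe}. This suggests three questions. Is Le's theorem uniform over Hadamard manifolds with given curvature bounds? If not, how large can the error be? Does the theorem survive on limits of such manifolds?

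We answer these questions for curvature within $\delta\in(0,1/2)$ of $-1$ in any dimension $d\geq2$. The law of $\exp_\mu^{-1}(X_1)$ is held fixed, and is only assumed to be centred with finite nonsingular covariance. Theorem~\ref{t1} shows that uniformity fails for \emph{every} such law, including Gaussian laws: there are manifolds $\M_n$ on which $W^n_1$ stays away from all Gaussian laws. The derivative of their curvature is $O(\sqrt n)$, and no such example exists with $o(\sqrt n)$. Theorem~\ref{t2} shows that the worst distance between $W^n$ and $A_\M^{-1}B$, for large $n$, has exact order $\delta^2$ if the direction from $\mu$ to $X_1$ has an absolutely continuous law, and exact order $\delta$ otherwise. Theorem~\ref{t3} concerns Gromov--Hausdorff limits of these manifolds. In the first case a Brownian limit exists on all of them. In the second there is a single limit space on which $W^n_1$ does not converge in law, although this space has a $C^1$ Riemannian metric and the same curvature bounds in the sense of Alexandrov.

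The lower bounds come from metrics that are very close to hyperbolic space as metric spaces, but whose Hessians along the geodesics issuing from $\mu$ are not close to the hyperbolic ones. In the next section we reduce the problem to a deterministic one and prove the estimates needed for the upper bounds. Section~\ref{s3} constructs the metrics, and Section~\ref{s4} contains the theorems.

\section{An auxiliary limit theorem for varying manifolds}\label{s2}

Throughout, $d\geq2$ and $Y,Y_1,Y_2,\dots$ are i.i.d.\ in $\RR^d$, with mean zero and finite nonsingular covariance $\Gamma$. We write $B$ for a Brownian motion with covariance $\Gamma$. On $\{Y\neq0\}$, let $\Theta=Y/|Y|$, a point of the unit sphere $\Sp$. We say that $Y$ has \emph{absolutely continuous directions} if $\Prob(Y\neq0,\Theta\in N)=0$ for every null set $N\subset\Sp$. This holds if $Y$ has a density and fails if $Y$ is discrete. Put
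\[
q=\begin{cases}2&\text{if $Y$ has absolutely continuous directions,}\\ 1&\text{otherwise.}\end{cases}
\]
Positive constants $c,C$ depend only on $d$ and the law of $Y$, while $c_L,C_L$ may also depend on $L$.

For $0<\delta\leq1/2$, let $\cM_\delta$ be the class of smooth Hadamard $d$-manifolds with sectional curvature in $[-1-\delta,-1+\delta]$, each with a marked point $\mu$ and an orthonormal frame at $\mu$. We use $\exp_\mu$ and the frame to identify $\M\in\cM_\delta$ with $\RR^d$, and we take $X_k=\exp_\mu(Y_k)$. Thus $\mu=0$, the data are the $Y_k$, and only the distance $\rho$ varies. Hyperbolic space is denoted by $\Hy$. By the Rauch comparison theorem,
\begin{equation}\label{rauch}
\rho(0,y)=|y|,\qquad |x-y|\leq\rho(x,y)\leq C_L|x-y|\quad\text{for }|x|,|y|\leq L,
\end{equation}
and the Jacobian $J_x(v)$ of $\exp_x$ at $v$ satisfies
\begin{equation}\label{jac}
\bigl|\log J_x(v)-(d-1)\log(\sinh|v|/|v|)\bigr|\leq C\delta|v|.
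\end{equation}

We say that $\M_j\to\M$ if the distances converge locally uniformly on $\RR^d\times\RR^d$. By \eqref{rauch}, the closure $\overline\cM_\delta$ is compact and metrisable, and its members are the pointed Gromov--Hausdorff limits of members of $\cM_\delta$. They inherit \eqref{rauch}, and the curvature bounds in the sense of Alexandrov. Since $\E[\rho(x,Y)^2]\geq|x|^2+\E[\rho(0,Y)^2]$, the Fr\'echet mean on each of them is $0$. The sample means are unique, as the spaces are CAT(0). We write $W^n(\M)$ for the process \eqref{W} on $[0,1]$, with $W^n_t=0$ for $t<1/n$.

For two processes on $[0,1]$, let
\[
\cD(U,V)=\inf\E\Bigl[1\wedge\sup_{t\leq1}|U_t-V_t|\Bigr],
\]
the infimum being over all couplings. We use the same notation for random vectors. If $V$ is continuous, then $\cD(U^n,V)\to0$ is equivalent to weak convergence in $\mathbb D([0,1],\RR^d)$. For a fixed sample, $\mu_k$ is a unique minimiser lying in a fixed ball, and so depends continuously on $\M\in\overline\cM_\delta$. Hence, for each fixed $n$,
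\begin{equation}\label{cont}
\M_j\to\M\quad\text{implies}\quad\cD\bigl(W^n(\M_j),W^n(\M)\bigr)\to0.
\end{equation}

Now let $\M\in\cM_\delta$. Let $\Pi_x$ be parallel transport from $x$ to $0$ along the ray, and let $\gamma_{x,y}\colon[0,1]\to\M$ be the geodesic from $x$ to $y$. We use $\Pi_x$ to regard $H_{x,y}$ as a symmetric operator on $\RR^d$, and we put $b(x,y)=y-\Pi_x\exp_x^{-1}(y)$. Hessian comparison, differentiation along the ray and convexity of the distance give, respectively,
\begin{equation}\label{basic}
I\leq H_{x,y}\leq\{1+2\rho(x,y)\}I,\qquad b(x,y)=\int_0^1H_{sx,y}\,x\,ds,\qquad|\gamma_{x,y}(t)-ty|\leq|x|.
\end{equation}
In particular, for $|x|\leq1$, the event $\{|Y|>L\}$ contributes at most $\eps_L=3\E[1+|Y|;|Y|>L]$ to the expected norm of a Hessian or of a difference of two Hessians. Note that $\eps_L\to0$ as $L\to\infty$.

Let $R(z)$ be the curvature tensor $\Rm$ at $z$, carried to $\RR^d$ by $\Pi_z$. Write $R(z)[y]$ for the nonnegative operator $\xi\mapsto-R(z)(\xi,y)y$. For $\Hy$, the tensor $R$ is a constant $R^\circ$, and we denote $H_{0,y}$ by $H^\circ_y$. In general $|R-R^\circ|\leq C\delta$ and $\|(R-R^\circ)[y]\|\leq\delta|y|^2$.

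We shall use the standard holonomy estimate; cf.\ \cite{BK}. Parallel transport round a geodesic triangle, with one side of length $s$ and the others of length at most $\ell$, differs from the identity by at most $Cs\ell$. In particular, the connection form of the frame field $\Pi_x^{-1}$ has norm at most $C|x|$. So, with $D$ the covariant derivative and $\partial$ the Euclidean one,
\begin{equation}\label{DR}
|\partial R|\leq C_L(1+|D\Rm|),\qquad|D\Rm|\leq C_L(1+|\partial R|)\qquad\text{on }\{|z|\leq L\}.
\end{equation}

\begin{lemma}\label{l1}
Let $\M\in\cM_\delta$ and $|x|\leq1$. Then:
\begin{itemize}
\item[(i)] $\|\partial_xb(x,y)-H_{x,y}\|\leq C(1+|y|)|x|$;
\item[(ii)] $|b(x,\lambda y)-b(x,y)|\leq C(\lambda-1)(1+|y|)|x|$ for $1\leq\lambda\leq2$;
\item[(iii)] for $|y|\leq L$, with $\zeta_y(t)=\sinh((1-t)|y|)/\sinh|y|$ and $\zeta_0(t)=1-t$,
\begin{gather}
\|H_{x,y}-H_{0,y}\|\leq C_L|x|+|y|^2\int_0^1\bigl|R(\gamma_{x,y}(t))-R(ty)\bigr|\,dt,\label{diff}\\
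\Bigl\|H_{x,y}-H^\circ_y-\int_0^1\zeta_y(t)^2\{R(\gamma_{x,y}(t))-R^\circ\}[y]\,dt\Bigr\|\leq C_L|x|+\delta^2|y|.\label{expand}
\end{gather}
\end{itemize}
\end{lemma}

\begin{proof}
The covariant derivative of $x\mapsto\exp_x^{-1}(y)$ is minus the Hessian. So (i) follows from the bound on the connection form and the Jacobi field estimate $\Pi_x\circ d\exp_\mu(x)=I+O(|x|^2)$.

For (ii), the differential of $\exp_x^{-1}$ at $y$ is a contraction which sends $-\exp_y^{-1}(x)$ to $\exp_x^{-1}(y)$. The velocity of $\lambda\mapsto\lambda y$ at $\lambda=1$ is $-\exp_y^{-1}(0)$, which is within $|x|$ of $-\exp_y^{-1}(x)$. Hence the derivative of $b(x,\lambda y)$ at $\lambda=1$ is within $|x|$ of $b(x,y)$. By \eqref{basic} it has norm at most $C(1+|y|)|x|$, and (ii) follows by integration.

For (iii), let $K$ be a continuous function on $[0,1]$ whose values are nonnegative symmetric matrices. Put $\mathcal H(K)=-Z'(0)$, where $Z''=KZ$, $Z(0)=I$ and $Z(1)=0$. Each function $|Z\xi|$ is convex, so $\|Z\|\leq1$. Integrating the derivative of $Z_2^\top Z_1'-(Z_2')^\top Z_1$ shows that $\mathcal H(K)$ is symmetric and that
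\begin{equation}\label{wr}
\mathcal H(K_1)-\mathcal H(K_2)=\int_0^1Z_2^\top(K_1-K_2)Z_1\,dt.
\end{equation}
Now $H_{x,y}=\mathcal H(K)$, where $K(t)$ is the operator $-\Rm(\cdot,\dot\gamma)\dot\gamma$ along $\gamma=\gamma_{x,y}$, transported first to $x$ and then to $0$. The velocity, transported in the same way, is $y-b(x,y)$. By the holonomy estimate for the triangle with vertices $0,x,\gamma(t)$, the operator $K(t)$ is within $C_L|x|$ of $K_*(t)=R(\gamma(t))[y]$. Thus \eqref{wr} gives \eqref{diff}, and also $\|H_{x,y}-\mathcal H(K_*)\|\leq C_L|x|$.

Both $K_*$ and $R^\circ[y]$ annihilate $y$, so for \eqref{expand} we may take $y\neq0$ and work on $y^\perp$. There $R^\circ[y]=|y|^2I$, the corresponding solution is $\zeta_yI$, and
\[
(Z_*-\zeta_yI)''-|y|^2(Z_*-\zeta_yI)=(K_*-|y|^2I)Z_*.
\]
The right side has norm at most $\delta|y|^2$, and the Dirichlet Green function of $-d^2/dt^2+|y|^2$ is positive with integral at most $|y|^{-2}$. Hence $\|Z_*-\zeta_yI\|\leq\delta$. Substituting in \eqref{wr} and using $\zeta_y(t)\leq e^{-t|y|}$ gives \eqref{expand}.
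\end{proof}

The following is a version, for varying manifolds, of the usual inversion of the estimating equation; compare \cite{KL} and Theorem~II.3 of \cite{Na}.

\begin{proposition}
Let $\M_n\in\cM_{1/2}$, and put $\beta_n(x)=\sqrt n\,\E[b(x/\sqrt n,Y)]$, computed on $\M_n$. Every subsequence of $(\beta_n)$ has a further subsequence which converges locally uniformly. Its limit $\beta$ is the gradient of a function $Q$ with $Q(0)=0$ and $I\leq\partial^2Q\leq CI$ almost everywhere. Along this further subsequence, $W^n(\M_n)$ converges weakly to the continuous Markov process
\[
V_t=t\beta^{-1}(B_t/t),\qquad V_0=0.
\]
\end{proposition}

\begin{proof}
We have $\beta_n(0)=0$ and, by Lemma~\ref{l1}(i),
\begin{equation}\label{dbeta}
\partial\beta_n(x)=\E[H_{x/\sqrt n,Y}]+O(|x|/\sqrt n),\qquad|x|\leq\sqrt n.
\end{equation}
With \eqref{basic}, this gives compactness and shows that the weak derivative of any limit $\beta$ is symmetric and lies between $I$ and $CI$. Thus $\beta$ is a gradient and a bijection, and $\beta^{-1}$ is $1$-Lipschitz. In particular $|V_t|\leq|B_t|$, and $V_t$ determines $B_t$. So $V$ is continuous and Markov.

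Put $S_k=Y_1+\dots+Y_k$ and $B^n_t=S_{[nt]}/\sqrt n$. The sample mean solves $\sum_{i\leq k}b(\mu_k,Y_i)=S_k$. Since $\langle b(x,y),x\rangle\geq|x|^2$, it follows that $|W^n_t|\leq|B^n_t|$. For fixed $x$, the variables $\sqrt n\,b(x/\sqrt n,Y_i)$ are i.i.d.\ with bounded second moment. By Kolmogorov's inequality, along the subsequence,
\[
\max_{k\leq n}\Bigl|\frac1n\sum_{i\leq k}\sqrt n\,b(x/\sqrt n,Y_i)-\frac kn\beta(x)\Bigr|\stackrel{\Prob}{\longrightarrow}0.
\]
This is uniform for bounded $x$, because the $i$th summand has Lipschitz constant $C(1+|Y_i|)$ on $\{|x|\leq\sqrt n\}$.

Fix $t_0>0$. The maximum of $\sqrt n|\mu_{[nt]}|$ over $t_0\leq t\leq1$ is bounded in probability, so we may substitute $x=\sqrt n\mu_{[nt]}$. This gives $W^n_t-t\beta^{-1}(B^n_t/t)\to0$ in probability, uniformly on $[t_0,1]$. On $(0,t_0]$ both terms are bounded by $|B^n_t|$. The result follows from Donsker's theorem on letting $t_0\downarrow0$.
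\end{proof}

If $\M_n=\M$ for all $n$, then $\beta(x)=A_\M x$ by dominated convergence, and we recover the conclusion of \cite{Le} for $\M$. The next lemma bounds the departure of $\beta$ from linearity in general.

\begin{lemma}\label{l2}
For $0<\delta\leq1/2$,
\[
\limsup_{x\to0}\ \sup_{\M\in\cM_\delta}\frac{|\E[b(x,Y)]-A_\M x|}{|x|}\leq C\delta^q.
\]
\end{lemma}

\begin{proof}
We have to bound $\E[e(x,Y)]$, where
\[
e(x,y)=\frac{b(x,y)-H_{0,y}x}{|x|}=\int_0^1(H_{sx,y}-H_{0,y})\frac{x}{|x|}\,ds.
\]
The integral in \eqref{expand} has norm at most $\delta|y|$. Hence $|\E[e(x,Y)]|\leq C\delta+C_L|x|+\eps_L$, which settles the case $q=1$.

Suppose that $q=2$. We have $e(x,0)=0$ and $|e(x,y)|\leq C(1+|y|)$. By Lemma~\ref{l1}(ii) and its limit as $x\to0$, we also have $|e(x,\lambda y)-e(x,y)|\leq C(\lambda-1)(1+|y|)$. If $\lambda$ is uniform on $[1,1+\eps]$ and independent of $Y$, then $\lambda Y$ has a density away from the origin. We approximate this density in $L^1((1+|y|^2)\,dy)$. With an arbitrarily small error, uniform in $x$ and $\M$, we may thus replace the law of $Y$ by $f(y)\,dy$, where $f\geq0$ is continuous with compact support and $\int(1+|y|^2)f\leq C$. It now suffices to show that
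\begin{equation}\label{goal}
\Bigl\|\int(H_{x,y}-H_{0,y})f(y)\,dy\Bigr\|\leq C\delta^2+o(1).
\end{equation}
Here and below, $o(1)$ refers to $x\to0$ and is uniform in $\M$.

Write $\mathcal E=R-R^\circ$, $\phi_t(y)=\zeta_y(t)^2f(y)\,y\otimes y$ and $\Psi(y)=t^{-1}\gamma_{x,y}(t)$. As $\mathcal E(z)[y]$ is linear in $y\otimes y$, we may write it as $\mathcal E(z)\cdot(y\otimes y)$. By \eqref{expand}, the left side of \eqref{goal} is at most
\[
\int_0^1\|I_t(x)-I_t(0)\|\,dt+C\delta^2+o(1),\qquad\text{where }I_t(x)=\int\mathcal E(t\Psi(y))\cdot\phi_t(y)\,dy.
\]
The $I_t(x)$ are uniformly bounded, so we may restrict to $t\geq t_0$ for an arbitrary $t_0>0$.

The map $\Psi$ is a diffeomorphism of $\RR^d$, and $|\Psi(y)-y|\leq|x|/t_0$ by \eqref{basic}. With $v=\exp_x^{-1}(y)$, its Jacobian is
\[
\frac{J_0(y)}{J_x(v)}\,\frac{J_x(tv)}{J_0(t\Psi(y))}.
\]
In each fraction, the lengths of the two arguments differ by at most $|x|$. So \eqref{jac} shows that the Jacobian $j$ of $\Psi^{-1}$ satisfies $j(y)\geq1-C\delta|y|-o(1)$. By uniform continuity, $\int|\phi_t\circ\Psi-\phi_t|=o(1)$. Changing variables therefore gives
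\[
I_t(x)=\int\mathcal E(ty)\cdot\phi_t(y)\,j(y)\,dy+o(1),\qquad\int|\phi_t|\,(j-1)=o(1).
\]
It follows that
\[
\|I_t(x)-I_t(0)\|\leq C\delta\int|\phi_t|\,(1-j)^++o(1)\leq C\delta^2\int|\phi_t(y)|\,|y|\,dy+o(1).
\]
Since $\int_0^1|\phi_t(y)|\,dt\leq|y|f(y)$, this proves \eqref{goal}.
\end{proof}

For limit spaces we need approximations whose curvature converges strongly. This is essentially Nikolaev's approximation theorem (cf.\ \cite{BN}), which we put in the form required.

\begin{lemma}\label{l3}
Let $\delta<1/2$ and $\M\in\overline\cM_\delta$. There are $\M_j\in\cM_{1/2}$ with $\M_j\to\M$ whose tensors $R_j$ converge in $L^1_{\rm loc}(\RR^d)$.
\end{lemma}

\begin{proof}
We use the Cheeger--Gromov convergence theorem; cf.\ \cite{An}, \cite{Pet} and \cite{Ps}. It applies to any sequence of complete pointed Riemannian $d$-manifolds with uniform two-sided curvature bounds and a uniform positive lower bound on the injectivity radius. It gives a subsequence and a complete pointed manifold $(N,g,o)$ such that the metric tensors, pulled back by pointed embeddings of larger and larger domains of $N$, converge to $g$ in $C^1_{\rm loc}$ and weakly in $W^{2,2}_{\rm loc}$.

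Apply this to a sequence in $\cM_\delta$ tending to $\M$. Along a further subsequence, the frames converge to a frame $e$ at $o$ and, by \eqref{rauch}, the exponential maps converge to an isometry $\iota\colon\M\to N$. As the Christoffel symbols converge, $t\mapsto\iota(ty)$ has initial velocity $e(y)$. These are all the shortest paths from $o$, since $\M$ is CAT(0).

In a chart, the covariant curvature tensor is a constant-coefficient linear function of $\partial^2g$ plus a continuous function of $(g,\partial g)$. Hence $g$ satisfies the curvature bounds almost everywhere. For the same reason, the curvature of a mollification of $g$ differs from the mollified curvature by a locally uniformly small error. Patching mollifications with a locally finite partition of unity adds errors controlled by their $C^1$ distance from $g$. We thus obtain smooth complete metrics $g_j$, with curvature in $[-3/2,-1/2]$, such that $g_j\to g$ in $C^1_{\rm loc}$ and $\Rm(g_j)\to\Rm(g)$ in $L^1_{\rm loc}$. Mark $\M_j=(N,g_j)$ with $o$ and with frames tending to $e$. Any limit of their exponential maps sends $ty$ to a shortest path with initial velocity $e(y)$, and so equals $\iota$. Thus $\M_j\to\M$.

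The exponential maps of the $\M_j$ are locally bi-Lipschitz, uniformly in $j$. Their radial frame fields are locally Lipschitz, uniformly in $j$, by the holonomy estimate and the bounds on the Christoffel symbols. Approximating $\Rm(g)$ in $L^1_{\rm loc}$ by a smooth tensor therefore approximates the $R_j$, for all large $j$, by a locally bounded equicontinuous family. So $(R_j)$ is precompact in $L^1_{\rm loc}$, and we pass to a subsequence.
\end{proof}

\section{A family of perturbations of hyperbolic space}\label{s3}

We need metrics which keep the rays from $0$ as geodesics, vary rapidly from ray to ray, and have all their sectional curvatures close to $-1$. We obtain them by deforming the spheres about $0$ with gradient maps of the kind used in optimal transport; cf.\ \cite{Mc2}.

Let $h$ be the round metric on $\Sp$ and $\nabla$ its connection. For $u\in C^\infty(\Sp)$, put $\|u\|_k=\max_{i\leq k}\sup|\nabla^iu|$. Fix $r_0>0$ and a smooth function $a\colon\RR\to[0,1]$, not identically zero, with support in $(r_0/2,r_0)$. Constants may now depend on $a$, which will be chosen according to the law of $Y$. Define
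\[
\Phi_s(\theta)=\exp^{\Sp}_\theta\bigl(s\nabla u(\theta)\bigr),\qquad g_u=dr^2+\sinh^2r\;\Phi_{a(r)}^*h,
\]
where $(r,\theta)$ are polar coordinates on $\RR^d$. Write $\M(u)=(\RR^d,g_u)$, and $\rho_u$ for its distance. Thus $\M(0)=\Hy$.

\begin{lemma}\label{l4}
There is $\eta_0>0$ such that the following hold for smooth functions with $\|\cdot\|_2\leq\eta_0$.
\begin{itemize}
\item[(i)] The metric $g_u$ is smooth and complete, and the given coordinates are normal coordinates at $0$. Its sectional curvatures are within $C\|u\|_2$ of $-1$, and $|D\Rm|\leq C(1+\|u\|_3)$.
\item[(ii)] With the integrand taken as $0$ when $Y=0$,
\[
\tr A_{\M(u)}=\tr A_\Hy-\E\biggl[|Y|\int_0^{|Y|}\tr\bigl\{(I+a(r)\nabla^2u(\Theta))^{-2}-I\bigr\}\frac{dr}{\sinh^2r}\biggr]+O(\|u\|_1^2).
\]
\item[(iii)] If $\|u_j-u\|_1\to0$, then $\M(u_j)\to\M(u)$.
\item[(iv)] If $|u|\leq\eps^2$ and $|\nabla u|\leq\eps$, with $\eps$ sufficiently small, then
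\[
|\rho_u(x,y)^2-\rho_0(x,y)^2|\leq C(1+|y|^2)(\eps^2+\eps|x|)\qquad\text{for }|x|\leq r_0/4.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $U_s$ be $d\Phi_s(\theta)$ followed by parallel transport back to $\theta$ along $s\mapsto\Phi_s(\theta)$. The Jacobi equation on $\Sp$ reads
\[
\ddot U+(|\nabla u|^2I-\nabla u\otimes\nabla u)U=0,\qquad U_0=I,\quad\dot U_0=\nabla^2u.
\]
So $U_s=I+s\nabla^2u+O(|\nabla u|^2)$ is a smooth function of $(s,\nabla u,\nabla^2u)$, and $U^\top\dot U$ is symmetric. For small $\eta_0$ and $0\leq s\leq1$, the map $\Phi_s$ is a local diffeomorphism of degree one, hence a diffeomorphism. Define $\psi_s$ by $\psi_s\circ\Phi_s=u+\frac s2|\nabla u|^2$. Since $\partial_s\langle\partial_s\Phi_s,d\Phi_s\rangle=\frac12d|\nabla u|^2$, we have
\begin{equation}\label{HJ}
\partial_s\Phi_s=\nabla\psi_s\circ\Phi_s,\qquad\partial_s\psi_s=-\tfrac12|\nabla\psi_s|^2,\qquad|\nabla\psi_s|\circ\Phi_s=|\nabla u|.
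\end{equation}

(i) The metric is hyperbolic off the annulus $r_0/2<r<r_0$ and has the form $dr^2+G_r$, with $G_r=\sinh^2r\,U_{a(r)}^\top U_{a(r)}$. This gives the first assertion. The sphere $(\Sp,G_r)$ is isometric to a round sphere of radius $\sinh r$. By \eqref{HJ}, its second fundamental form and shape operator are
\[
\tfrac12\partial_rG_r=\coth r\,G_r+a'\sinh^2r\;\Phi_a^*\nabla^2\psi_a,\qquad\Sigma=\coth r\,I+a'U_a^{-1}\dot U_a.
\]
The radial components of $\Rm$ are given by $-(\partial_r\Sigma+\Sigma^2)$. By the Gauss equation, the tangential components are determined by $G_r$, $\Sigma$ and the constant intrinsic curvature. By the Codazzi equation, the remaining components are, up to sign, $a'\sinh^2r$ times the pull-back by $\Phi_a$ of
\[
(\nabla_\xi\nabla^2\psi_a)(\xi',\xi'')-(\nabla_{\xi'}\nabla^2\psi_a)(\xi,\xi'')=\langle\Rm^{\Sp}(\xi,\xi')\nabla\psi_a,\xi''\rangle.
\]
Thus the third derivatives of $u$ cancel, and every component of $\Rm$ is a smooth function of $(r,\theta,\nabla u(\theta),\nabla^2u(\theta))$. So is radial parallel transport, which solves $\partial_r\xi=-\Sigma\xi$, and hence so is $R$. Moreover $R=R^\circ$ off the annulus, and wherever $\nabla u$ and $\nabla^2u$ vanish. Therefore $|R-R^\circ|\leq C\|u\|_2$ and $|\partial R|\leq C(1+\|u\|_3)$. Now use \eqref{DR}.

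(ii) Let $y=\ell\theta$. Let $J(r)$ be the Jacobi tensor on $\theta^\perp$ along the ray, in a parallel frame, with $J(0)=0$ and $J'(0)=I$. Then $J^\top J=G_r$, and $Z(r)=J(r)\int_r^\ell G_s^{-1}\,ds$ is a Jacobi tensor vanishing at $\ell$. For small $r$,
\[
Z(r)=\cosh r\,I-\sinh r\,(\coth\ell\,I-N),\qquad N=\int_0^\ell\bigl(G_s^{-1}-\sinh^{-2}s\,I\bigr)\,ds.
\]
Hence $H_{0,y}=-\ell Z'(0)=H^\circ_y-\ell N$ on $\theta^\perp$, while both Hessians fix $\theta$. Substituting the expansion of $U_s$ gives (ii).

(iii) In the coordinates $(r,\vartheta)$, where $\vartheta=\Phi_{a(r)}(\theta)$, \eqref{HJ} gives
\begin{equation}\label{euler}
g_u=dr^2+\sinh^2r\,\bigl|d\vartheta-a'(r)\nabla\psi_{a(r)}(\vartheta)\,dr\bigr|^2.
\end{equation}
If $\|u_j-u\|_1\to0$, then the corresponding $\Phi_s$ and $\partial_s\Phi_s$ converge uniformly, and hence so do the fields $\nabla\psi_s$. So both the changes of coordinates and the tensors \eqref{euler} converge uniformly, which gives (iii).

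(iv) Here $\psi_s$ and $\partial_s\psi_s$ are $O(\eps^2)$, and $|\nabla\psi_s|\leq\eps$. Put $r'=r-a'(r)\sinh^2r\,\psi_{a(r)}(\vartheta)$. This absorbs the cross term in \eqref{euler}, leaving
\[
g_u=dr'^2+\sinh^2r'\,|d\vartheta|^2+O(\eps^2)
\]
on the annulus. Thus $y=(r,\theta)\mapsto y'=(r',\vartheta)$ is a $(1+C\eps^2)$-bi-Lipschitz diffeomorphism from $\M(u)$ to $\Hy$, equal to the identity off the annulus. On the annulus it changes the radius by $O(\eps^2)$ and the direction by $O(\eps)$. For such $y$ and $|x|\leq r_0/4$, the distance $\rho_0(x,y)$ is bounded away from zero, and the formula
\[
\cosh\rho_0(x,y)=\cosh|x|\cosh r-\sinh|x|\sinh r\,\langle x/|x|,\theta\rangle
\]
shows that $|\rho_0(x,y')-\rho_0(x,y)|\leq C(\eps^2+\eps|x|)$. This proves (iv).
\end{proof}

The distance is thus continuous in $u$ for the $C^1$ topology, whereas $A_{\M(u)}$ depends on $\nabla^2u$. We exploit this in two ways. The first uses the convexity of the integrand in (ii), much as a harmonic mean differs from an arithmetic mean in the homogenisation of layered media; cf.\ \cite{JKO}. It applies to every law.

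\begin{lemma}\label{l5}
For $0<\delta\leq1/2$ there are $u_n\in C^\infty(\Sp)$ with $\M(u_n)\in\cM_\delta$, $|u_n|\leq1/n$, $|\nabla u_n|\leq1/\sqrt n$ and $\|u_n\|_3\leq C\sqrt n$, such that
\[
\limsup_{n\to\infty}\tr A_{\M(u_n)}\leq\tr A_\Hy-c\delta^2.
\]
\end{lemma}

\begin{proof}
Write $\theta_1$ for the first coordinate on $\Sp$. Since $\Gamma$ is nonsingular, we can choose $r_0$ with $\Prob(|Y|>r_0,\Theta_1^2<1)>0$. Let
\[
u_n(\theta)=\eta n^{-1}\sin(\sqrt n\,\theta_1+\varphi),
\]
where $\eta$ is a small constant multiple of $\delta$. The stated bounds on $u_n$ hold, and $\|u_n\|_2\leq C\eta$, so that $\M(u_n)\in\cM_\delta$. Also
\[
\nabla^2u_n=-\eta\sin(\sqrt n\,\theta_1+\varphi)\,\nabla\theta_1\otimes\nabla\theta_1+O(n^{-1/2}).
\]
So, up to $O(n^{-1/2})$, the trace in the integrand of Lemma~\ref{l4}(ii) is
\[
\{1-m\sin(\sqrt n\,\Theta_1+\varphi)\}^{-2}-1,\qquad m=\eta\,a(r)(1-\Theta_1^2).
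\]
Expanding in powers of $m$ shows that its average over $\varphi\in[0,2\pi]$ is at least $\frac32m^2$. Hence, for each $n$, some choice of $\varphi$ gives $\tr A_{\M(u_n)}\leq\tr A_\Hy-c\eta^2+O(n^{-1/2})$.
\end{proof}

The second way uses the linear part of Lemma~\ref{l4}(ii), namely
\begin{equation}\label{lin}
\tr A_{\M(u)}=\tr A_\Hy+\E[w(Y)\Delta u(\Theta)]+O(\|u\|_2^2),\qquad w(y)=2|y|\int_0^{|y|}\frac{a(r)\,dr}{\sinh^2r}.
\end{equation}
We need the following case of the theorem of De Philippis and Rindler (\cite{DR}, Theorem~1.1 and Remark~1.3). \emph{Let $\nu$ be a finite measure on an open subset of a Euclidean space, with values in the symmetric matrices, such that $\sum_{i,j}\partial_i\partial_j\nu_{ij}$ is a finite measure. Then the matrix $d\nu/d|\nu|$ is not definite at $|\nu|^s$-almost every point, where $|\nu|^s$ is the singular part of $|\nu|$.} The next lemma is a dual form of this. Related first-order constructions appear in \cite{AM}.

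\begin{lemma}\label{l6}
Suppose that $q=1$. There are a compact set $F\subset\Sp$ with $\Prob(Y\neq0,\Theta\in F)>0$, and functions $v_j\in C^\infty(\Sp)$ supported within distance $1/j$ of $F$, such that $\|v_j\|_2\leq1$, $\|v_j\|_1\to0$, and $\nabla^2v_j$ converges uniformly on $F$ to a tensor field $T$ with $\tr T>0$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the singular part of the law of $\Theta$. Choose a ball $\Omega$ in a stereographic chart with $\sigma(\Omega)>0$, and use Euclidean derivatives there. We claim that, for each $j$, the inequality
\begin{equation}\label{HB}
\int\tr\partial^2v\,d\sigma\leq\tfrac12\sigma(\Omega)\sup|\partial^2v|+j\sup|v|
\end{equation}
fails for some $v\in C_c^\infty(\Omega)$. Otherwise, the Hahn--Banach theorem gives a symmetric matrix-valued measure $\Lambda$, with $|\Lambda|(\Omega)\leq\frac12\sigma(\Omega)$, and a finite measure $\lambda$, such that
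\[
\int\tr\partial^2v\,d\sigma=\int\langle\partial^2v,d\Lambda\rangle+\int v\,d\lambda\qquad\text{for all }v\in C_c^\infty(\Omega).
\]
The theorem just quoted applies to $\nu=I\sigma-\Lambda$. As $\sigma$ is singular, it shows that $I-d\Lambda/d\sigma$ is positive definite only on a $\sigma$-null set. Hence $|d\Lambda/d\sigma|\geq1$ $\sigma$-almost everywhere, contradicting the bound on $|\Lambda|(\Omega)$.

Let $v_j$ violate \eqref{HB}, with $\sup|\partial^2v_j|=1$. Then $\sup|v_j|\leq C/j$, so $v_j\to0$ in $C^1$ by interpolation. A subsequence of $\partial^2v_j$ converges weakly in $L^2(\sigma)$ to some $T$ with $\int\tr T\,d\sigma>0$. By Mazur's lemma, after passing to convex combinations of tails and then to a subsequence, the convergence holds $\sigma$-almost everywhere. Egorov's theorem gives a compact $F\subset\Omega$ with $\sigma(F)>0$ on which the convergence is uniform and $\tr T>0$.

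The chart is conformal and $v_j\to0$ in $C^1$, so the same conclusions hold for the spherical Hessians. Finally, if $0\leq\chi\leq1$ is a fixed cut-off equal to $1$ near $F$, then $\nabla^2(\chi v_j)-\chi\nabla^2v_j\to0$ uniformly. Taking cut-offs with shrinking supports, passing to a subsequence and multiplying by a constant completes the proof.
\end{proof}

\section{The main results}\label{s4}

We keep the standing assumptions that $d\geq2$ and that $Y$ is centred with finite nonsingular covariance. The first result shows that, for every such $Y$, no Gaussian approximation is uniform over $\cM_\delta$.

\begin{theorem}\label{t1}
Let $0<\delta<1/2$. There are $\M_n\in\cM_\delta$, with $\M_n\to\Hy$ and $\sup_{\M_n}|D\Rm|=O(\sqrt n)$, having the following property. Every subsequence of $W^n(\M_n)$ has a further subsequence converging weakly to a continuous Markov process $V$ for which no $V_t$, $0<t\leq1$, is Gaussian. In particular,
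\[
\liminf_{n\to\infty}\ \inf_{G\ \mathrm{Gaussian}}\cD\bigl(W^n_1(\M_n),G\bigr)>0.
\]
On the other hand, $\cD(W^n(\M_n),A_{\M_n}^{-1}B)\to0$ for any $\M_n\in\cM_\delta$ with $\sup_{\M_n}|D\Rm|=o(\sqrt n)$.
\end{theorem}

\begin{proof}
Take any $\M_n\in\cM_\delta$ for which $\kappa=\limsup n^{-1/2}\sup_{\M_n}|D\Rm|$ is finite. Pass to a subsequence along which $\beta_n\to\beta$, as in the Proposition, and $A_{\M_n}\to A$. By \eqref{basic}, \eqref{DR} and \eqref{diff}, for every $L$,
\begin{equation}\label{small}
|\beta(x)-Ax|\leq(C_L\kappa|x|+\eps_L)|x|.
\end{equation}
If $\kappa=0$, then $\beta(x)=Ax$, and the last assertion follows from the Proposition.

Now take $\M_n=\M(u_n)$, with $u_n$ from Lemma~\ref{l5}. By Lemma~\ref{l4}, $\M_n\to\Hy$ and $\kappa<\infty$. So \eqref{small} shows that $\beta$ has derivative $A$ at the origin, and $A\neq A_\Hy$ by Lemma~\ref{l5}. To find the behaviour of $\beta$ at infinity, note that on $\M_n$
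\[
\frac n2\,\E\bigl[\rho(x/\sqrt n,Y)^2-|Y|^2\bigr]=\int_0^1\langle\beta_n(sx),x\rangle\,ds\longrightarrow Q(x).
\]
On $\Hy$, the same expression tends to $\frac12\langle A_\Hy x,x\rangle$. Thus Lemma~\ref{l4}(iv), with $\eps=n^{-1/2}$, gives
\[
\bigl|Q(x)-\tfrac12\langle A_\Hy x,x\rangle\bigr|\leq C(1+|x|).
\]
If $\beta$ were affine, its derivative would have to equal both $A$ and $A_\Hy$. So $\beta$ is not affine.

The map $\beta^{-1}$ is the gradient of the convex conjugate of $Q$. By \cite{Mc1}, two gradients of convex functions which send an absolutely continuous law to the same law agree almost everywhere for the former. Any Gaussian law is the image of the nondegenerate Gaussian law of $B_t/t$ under an affine gradient of a convex function. Hence $V_t=t\beta^{-1}(B_t/t)$ is not Gaussian. The displayed lower bound in the theorem follows, because weak limits of Gaussian laws are Gaussian.
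\end{proof}

We next find the size of the worst error in Le's approximation,
\[
\Delta_n(\delta)=\sup_{\M\in\cM_\delta}\cD\bigl(W^n(\M),A_\M^{-1}B\bigr).
\]
We shall use the fact that, for $\M,\M'\in\cM_{1/2}$,
\begin{equation}\label{sep}
\cD\bigl(A_\M^{-1}B_1,A_{\M'}^{-1}B_1\bigr)\geq c\,|\tr A_\M-\tr A_{\M'}|.
\end{equation}
Indeed, all the matrices $A_\M$ lie between $I$ and $CI$. Testing against $\cos\langle\xi,\cdot\rangle$ with $|\xi|=1$ shows that the two covariances differ by at most a constant times the left side. Moreover, the covariance $\Sigma=A^{-1}\Gamma A^{-1}$ determines $A$ smoothly, through $A^{-1}=\Gamma^{-1/2}(\Gamma^{1/2}\Sigma\Gamma^{1/2})^{1/2}\Gamma^{-1/2}$.

\begin{theorem}\label{t2}
Let $q=2$ if $Y$ has absolutely continuous directions, and $q=1$ otherwise. There are $c,C>0$, depending only on $d$ and the law of $Y$, such that, for $0<\delta<1/2$,
\[
c\,\delta^q\leq\inf_{n\geq1}\Delta_n(\delta)\leq\limsup_{n\to\infty}\Delta_n(\delta)\leq C\delta^q.
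\]
\end{theorem}

\begin{proof}
For the upper bound, choose $\M_n\in\cM_\delta$ and a subsequence along which the upper limit is attained, $\beta_n\to\beta$ and $A_{\M_n}\to A$. Lemma~\ref{l2} gives $|\beta(x)-Ax|\leq C\delta^q|x|$. Since $A\geq I$ and $|\beta^{-1}(z)|\leq|z|$, it follows that $|V_t-A^{-1}B_t|\leq C\delta^q|B_t|$. The bound now follows from the Proposition.

For the lower bound, we first find $\M_j\in\cM_\delta$ with
\begin{equation}\label{jump}
\M_j\to\Hy,\qquad\liminf_{j\to\infty}|\tr A_{\M_j}-\tr A_\Hy|\geq c\delta^q.
\end{equation}
If $q=2$, these are given by Lemma~\ref{l5}. If $q=1$, take $F$, $T$ and $v_j$ from Lemma~\ref{l6}, and choose $r_0$ with $\Prob(|Y|>r_0,\Theta\in F)>0$. Then
\[
c_*=\E[w(Y)\tr T(\Theta);\,Y\neq0,\,\Theta\in F]>0.
\]
Let $\M_j=\M(\eta v_j)$. By \eqref{lin} and dominated convergence, $\tr A_{\M_j}=\tr A_\Hy+c_*\eta+O(\eta^2)+o(1)$. Taking $\eta$ to be a small constant multiple of $\delta$, we obtain \eqref{jump} from Lemma~\ref{l4}.

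Now fix $n$. By the triangle inequality,
\[
\cD\bigl(A_{\M_j}^{-1}B,A_\Hy^{-1}B\bigr)\leq2\Delta_n(\delta)+\cD\bigl(W^n(\M_j),W^n(\Hy)\bigr).
\]
Letting $j\to\infty$ and using \eqref{cont}, \eqref{sep} and \eqref{jump} gives the result.
\end{proof}

Finally, we consider a single space rather than a sequence.

\begin{theorem}\label{t3}
Let $0<\delta<1/2$. The following are equivalent.
\begin{itemize}
\item[(a)] $Y$ has absolutely continuous directions.
\item[(b)] For every $\M\in\overline\cM_\delta$ there is a symmetric matrix $A\geq I$ such that $W^n(\M)$ converges weakly to $A^{-1}B$.
\item[(c)] For every $\M\in\overline\cM_\delta$, the sequence $W^n_1(\M)=\sqrt n\exp_\mu^{-1}(\mu_n)$ converges in law.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (c).

\emph{(a) implies (b).} Let $\pi$ be the law of $\tau Y$ restricted to $\{Y\neq0\}$, where $\tau$ is uniform on $[0,1]$ and independent of $Y$. By (a), $\pi$ is absolutely continuous. Take $\M_j$ from Lemma~\ref{l3}. By \eqref{wr},
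\[
\|A_{\M_i}-A_{\M_j}\|\leq L^2\int_{|z|\leq L}|R_i-R_j|\,d\pi+\eps_L.
\]
The $R_j$ are uniformly bounded and converge in $L^1_{\rm loc}$, so $A_{\M_j}$ converges to some $A\geq I$.

Write $\operatorname{av}_s$ for the Lebesgue average over $\{|x|\leq s\}$, where $s\leq1$, and put
\[
\omega_{j,s}(z)=\operatorname{av}_s|R_j(z+x)-R_j(z)|.
\]
These functions are uniformly bounded. Since $(R_j)$ is precompact in $L^1_{\rm loc}$, they tend to zero in $L^1_{\rm loc}$ as $s\to0$, uniformly in $j$. For $|y|\leq L$ and $t<1$, consider the injective map
\[
x\mapsto\gamma_{x,y}(t)=\exp_y\bigl((1-t)\exp_y^{-1}(x)\bigr).
\]
It sends $\{|x|\leq s\}$ into the Euclidean ball of radius $s$ about $ty$, by \eqref{basic}, and has Jacobian at least $c_L(1-t)^d$ there, by \eqref{jac}. Hence
\[
\operatorname{av}_s\bigl|R_j(\gamma_{x,y}(t))-R_j(ty)\bigr|\leq C_L(1-t)^{-d}\omega_{j,s}(ty).
\]
We use this in \eqref{diff} for $t\leq1-t_0$, and the boundedness of $R_j$ for the remaining $t$. This gives, on $\M_j$,
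\[
\operatorname{av}_s\E\|H_{x,Y}-H_{0,Y}\|\leq C_L\Bigl\{s+t_0+t_0^{-d}\int_{|z|\leq L}\omega_{j,s}\,d\pi\Bigr\}+\eps_L.
\]
As $t_0$ and $L$ are arbitrary, the left side tends to zero as $s\to0$, uniformly in $j$.

By \eqref{cont}, we can choose $j(n)\to\infty$ with $\cD(W^n(\M_{j(n)}),W^n(\M))\to0$. For the sequence $\M_{j(n)}$, the last estimate and \eqref{dbeta} show that $\partial\beta_n\to A$ in $L^1_{\rm loc}$. So every limit in the Proposition is $\beta(x)=Ax$, and (b) follows.

\emph{(c) implies (a).} Suppose that (a) fails. Take $F$, $T$, $v_j$, $r_0$ and $c_*$ as in the proof of Theorem~\ref{t2}, and let $\eta\leq1$ be a small constant multiple of $\delta$. Passing to a subsequence, we may assume that
\[
\sum_j\Bigl(\|v_j\|_1+\sup_F|\nabla^2v_j-T|\Bigr)\leq\eta,
\]
and that all the $v_j$ are supported in a neighbourhood $F'$ of $F$ with $\E[|Y|;\Theta\in F'\setminus F]\leq\eta$. We shall choose $j_1<j_2<\cdots$ and put
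\[
u_0=0,\qquad u_k=u_{k-1}+(-1)^{k-1}\eta\,v_{j_k}.
\]
For any such choice, $\|u_k\|_1\leq\eta^2$. Moreover, on $F$, the Hessian $\nabla^2u_k$ is within $\eta^2$ of $\eta T$ for odd $k$, and within $\eta^2$ of $0$ for even $k$. In particular, $|\nabla^2u_{k-1}|<3\eta$ on a neighbourhood of $F$. We take $j_k$ so large that $v_{j_k}$ is supported in this neighbourhood. By induction, $\|u_k\|_2\leq4\eta$ for all $k$, so that $\M(u_k)\in\cM_\delta$. Writing $A_k=A_{\M(u_k)}$, we obtain from \eqref{lin}
\begin{equation}\label{alt}
|\tr A_{k+1}-\tr A_k|\geq c_*\eta-C\eta^2\geq c\delta.
\end{equation}

We impose one more condition on the $j_k$. Once $u_k$ is chosen, the Proposition, applied to the smooth manifold $\M(u_k)$, gives $n_k>n_{k-1}$ such that $\M(u_k)$ lies in
\[
O_k=\bigl\{\M\in\overline\cM_\delta:\cD\bigl(W^{n_k}(\M),A_k^{-1}B\bigr)<1/k\bigr\}.
\]
This set is open by \eqref{cont}. By Lemma~\ref{l4}(iii) and induction, we can take $j_{k+1}$ so large that $\M(u_{k+1})\in O_1\cap\dots\cap O_k$.

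Let $\M\in\overline\cM_\delta$ be a cluster point of the $\M(u_k)$. Then $\cD(W^{n_k}(\M),A_k^{-1}B)\leq1/k$ for every $k$. By \eqref{sep} and \eqref{alt},
\[
\cD\bigl(W^{n_k}_1(\M),W^{n_{k+1}}_1(\M)\bigr)\geq c\delta-2/k,
\]
so $W^n_1(\M)$ does not converge in law.
\end{proof}

Theorem~\ref{t3} applies, for example, to a law on three points. There is a CAT(0) surface, with curvature pinched as closely as we wish about $-1$, on which the rescaled sample means of such a law are tight but have two different Gaussian limit points. We also note that Theorem~\ref{t2} measures the distance to the particular limit $A_\M^{-1}B$. For the distance to the nearest Gaussian law, Theorem~\ref{t1} gives a positive lower bound for each $\delta$, but we have not determined its order as $\delta\to0$.

\begin{thebibliography}{99}
\small
\bibitem{AM} Alberti, G. and Marchese, A. (2016). On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. \emph{Geom. Funct. Anal.} \textbf{26} 1--66.
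\bibitem{An} Anderson, M. T. (1990). Convergence and rigidity of manifolds under Ricci curvature bounds. \emph{Invent. Math.} \textbf{102} 429--445.
\bibitem{BN} Berestovskij, V. N. and Nikolaev, I. G. (1993). Multidimensional generalized Riemannian spaces. In \emph{Geometry IV}. Encyclopaedia Math. Sci. \textbf{70}. Springer, Berlin.
\bibitem{BP} Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. \emph{Ann. Statist.} \textbf{33} 1225--1259.
\bibitem{BS} Brunel, V.-E. and Serres, J. (2024). Concentration of empirical barycenters in metric spaces. In \emph{Proceedings of the 35th International Conference on Algorithmic Learning Theory}.
\bibitem{BK} Buser, P. and Karcher, H. (1981). Gromov's almost flat manifolds. \emph{Ast\'erisque} \textbf{81}.
\bibitem{DR} De Philippis, G. and Rindler, F. (2016). On the structure of $\mathcal A$-free measures and applications. \emph{Ann. of Math.} \textbf{184} 1017--1039.
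\bibitem{EH} Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. \emph{Ann. Statist.} \textbf{47} 3360--3381.
\bibitem{HH} Hotz, T. and Huckemann, S. (2015). Intrinsic means on the circle: Uniqueness, locus and asymptotics. \emph{Ann. Inst. Statist. Math.} \textbf{67} 177--193.
\bibitem{HLW} Hotz, T., Le, H. and Wood, A. T. A. (2024). Central limit theorem for intrinsic Fr\'echet means in smooth compact Riemannian manifolds. \emph{Probab. Theory Related Fields} \textbf{189} 1219--1246.
\bibitem{HEH} Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fr\'echet means. arXiv:2402.12290.
\bibitem{JKO} Jikov, V. V., Kozlov, S. M. and Oleinik, O. A. (1994). \emph{Homogenization of Differential Operators and Integral Functionals}. Springer, Berlin.
\bibitem{KL} Kendall, W. S. and Le, H. (2011). Limit theorems for empirical Fr\'echet means of independent and non-identically distributed manifold-valued random variables. \emph{Braz. J. Probab. Stat.} \textbf{25} 323--352.
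\bibitem{Le} Le, H. (2015). A diffusion process associated with Fr\'echet means. \emph{Ann. Appl. Probab.} \textbf{25} 3033--3046.
\bibitem{LPRS} Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} \textbf{25} 2229--2250.
\bibitem{MMT} Mattingly, J. C., Miller, E. and Tran, D. (2023). Central limit theorems for Fr\'echet means on stratified spaces. arXiv:2311.09455.
\bibitem{Mc1} McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} \textbf{80} 309--323.
\bibitem{Mc2} McCann, R. J. (2001). Polar factorization of maps on Riemannian manifolds. \emph{Geom. Funct. Anal.} \textbf{11} 589--608.
\bibitem{Na} Nakabayashi, Y. (2026). Gaussian fluctuations of the gradient of the Fr\'echet function and nonstandard asymptotics of sample Fr\'echet means. arXiv:2610.28301.
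\bibitem{Pe} Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds: A non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418.
\bibitem{Pet} Peters, S. (1987). Convergence of Riemannian manifolds. \emph{Compositio Math.} \textbf{62} 3--16.
\bibitem{Ps} Petersen, P. (1997). Convergence theorems in Riemannian geometry. In \emph{Comparison Geometry}. MSRI Publ. \textbf{30} 167--202. Cambridge Univ. Press.
\end{thebibliography}

\end{document}
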